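# The Exact Price of Double Robustness: Error Compounding in Sequential Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust estimators divide by fitted propensity scores, so a poor propensity fit can magnify a small error in the outcome fit. Huang, Leung, Wu and Yan called this the *error-compounding issue* and sought an estimator that avoids it while remaining doubly robust. We determine how far this is possible when treatment is assigned in $T$ periods. Suppose that the outcome is bounded, the true inverse propensity weights have bounded variance, and the outcome fits have root mean squared error $\epsilon$. Consider all estimators that match the error bound of inverse probability weighting whenever the propensity fits are correct. Their smallest worst-case error from $N$ observations is of order
$$(\epsilon^2+1/N)^{1/2^T}.$$
Thus the issue can be removed for one decision but not for two, and each further decision takes a square root of the error. The rate is attained by a tuning-free estimator that borrows residuals along a chain of matched units and never inverts a propensity score. The same mechanism decides when consistent estimation is possible at all: i) with finite-variance weights, exactly $2^T$ outcome moments are needed; ii) for a discounted stream of sub-Gaussian outcomes, the critical discount factor is $1/\sqrt2$.

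## 1 Introduction

Many *what if* questions concern a course of action. A lender reviews a customer's credit line every month and wants to know what the customer would spend under a given plan. A physician revises a dose at every visit. In observational data each decision responds to covariates that earlier decisions have affected, so confounding must be removed period by period [2].

The average treatment effect (ATE) of such plans is usually estimated in one of three ways. Direct regression (DR) averages a fitted outcome model. Inverse probability weighting (IPW) reweights the units that followed the plan. Augmented IPW and double/debiased machine learning (DML) combine the two, and are *doubly robust*: one correct model suffices [3]–[6]. However, the combination multiplies the error of the outcome fit by the *fitted* inverse propensities. It can therefore be far worse than DR even when the true propensities are well behaved [7].

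Huang et al. [1] asked for a principled cure for this issue, in place of trimming. For a single decision they proposed Robust Causal Learning (RCL), which uses polynomial weights and residuals picked at random from the treated units. Example 3 shows that this estimator is not doubly robust. The underlying question remains:

*If an estimator must be accurate whenever the propensity fits are correct, how small can its error be when they are wrong and the outcome fits are good?*

For a single decision, matching on the propensity score [8] and calibrating it [9] are established ways to control the weights. Our contribution concerns two or more decisions, where the answer changes.

Several lines of work are close to ours.

- Structure-agnostic lower bounds show that the product remainder of DML is optimal for a single decision under strict overlap [10], [11].
- The familiar curse of horizon comes from growth of the true weight variance [12]. In our lower bounds that variance can be kept at most one for every $T$.
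- Robins and Ritov [13] (see also [14]) ruled out uniformly consistent estimation by hiding confounding in fine covariate cells. Ritov and Bickel [15] turned constructions of this kind into a single distribution with arbitrarily slow convergence. We use both devices.
- The closest precursor of our construction is due to Jia et al. [16]. They showed that aggregating states in offline reinforcement learning can inflate a bounded coverage coefficient exponentially in the horizon. We show that, under finite-variance weights, such inflation changes the *exponent* of the error of every doubly robust estimator, and we find that exponent.
- Our estimator is related to sequential matching [17] and bias-corrected matching [18]. Its analysis combines a Stone-type inequality [19] with Hölder's inequality, as Sharpnack [20] did for one period.

The contributions are as follows.

1. We propose Chained Residual Matching (CRM). It uses only the ranks of the fitted cumulative propensities and has a doubly robust finite-sample bound (Theorem 1).
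2. We find the exact trade-off between double robustness and error compounding, over all estimators and with no logarithmic gap (Theorem 5). Compounding persists even if only consistency is required under correct propensities (Theorem 6).
3. We give necessary and sufficient conditions for consistent estimation with unbounded outcomes, for finite and infinite horizons (Theorems 7 and 8).

Section 2 formulates the problem. Section 3 presents CRM, and Section 4 proves its optimality and gives the consistency results. Section 5 is a numerical illustration. The longer proofs are in the appendices.

## 2 Problem Formulation and Assumptions

### 2.1 The Problem Setup

We observe $N$ i.i.d. copies of $W=(Z_1,D_1,\dots,Z_T,D_T,Y)$ with law $P$. The covariates $Z_\tau$ are Euclidean, and the treatments $D_\tau$ take values in $\{d^1,\dots,d^n\}$, $n\ge2$. An ATE is the difference between the mean outcomes of two plans, so we study one fixed plan $(d_1,\dots,d_T)$.

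Write $H_\tau=(Z_1,\dots,Z_\tau)$ and $H_{T+1}=(H_T,Y)$. Let $C_\tau$ indicate that the unit followed the plan through period $\tau$, with $C_0=1$. The propensities and cumulative propensities are
$$\pi_\tau(H_\tau)=P(C_\tau=1\mid H_\tau,C_{\tau-1}=1),\qquad \Pi_\tau=\pi_1\cdots\pi_\tau .$$

**Assumption 1 (SUTVA and Consistency).** Units do not interfere with one another. While a unit follows the plan, its observed variables equal its potential variables under the plan.

**Assumption 2 (Sequential Ignorability).** Given $H_\tau$ and $C_{\tau-1}=1$, the treatment $D_\tau$ is independent of the later potential variables.

**Assumption 3 (Positivity).** $\pi_\tau(H_\tau)>0$ almost surely on $\{C_{\tau-1}=1\}$.

Let $\mathbb E^*$ denote expectation under the plan. It is identified by
$$\mathbb E^*f(H_{\tau+1})=\mathbb E\big[C_\tau f(H_{\tau+1})/\Pi_\tau\big].\tag{1}$$
Conversely, every observed law satisfying Assumption 3 comes from a causal model satisfying Assumptions 1 and 2: generate each variable from its conditional law using independent noise. We therefore treat the target $\theta(P)=\mathbb E^*Y$ as a functional of $P$.

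The outcome regressions are $g_{T+1}=Y$ and
$$g_\tau=\mathbb E^*[Y\mid H_\tau]=\mathbb E[g_{\tau+1}\mid H_\tau,C_\tau=1].$$
Let $\mu_\tau(\cdot)=P(C_\tau=1,H_\tau\in\cdot)$, and let $\|\cdot\|_{\tau,r}$ be the norm of $L^r(\mu_\tau)$. Overlap is measured by the second moments of the true weights,
$$V_\tau=\|1/\Pi_\tau\|_{\tau,2}^2=\mathbb E^*[1/\Pi_\tau],\qquad 1\le V_1\le\dots\le V_T=:V(P).$$

An estimator is a possibly randomized function of the sample and of fits $(\hat g_\tau,\hat\pi_\tau)_{\tau\le T}$. As in [10], [11], the fits are fixed functions, for instance trained on separate data. Until Section 4.3, $Y$ and all fits take values in $[0,1]$. We set $\hat g_{T+1}=Y$, $\hat\Pi_\tau=\hat\pi_1\cdots\hat\pi_\tau$ and $\Delta_\tau=\hat g_\tau-g_\tau$. The *outcome error* is $\max_\tau(\mathbb E^*\Delta_\tau^2)^{1/2}$. Sample averages are denoted by $\mathbb P_N$.

### 2.2 Non-Robust and Robust Estimators

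**Example 1 (DR).** If the outcome error is at most $\epsilon$, then $\mathbb P_N\hat g_1$ has expected error at most $\epsilon+N^{-1/2}$. It gains nothing from correct propensity fits.

**Example 2 (IPW and DML).** With $\omega_\tau=C_\tau/\hat\Pi_\tau$, these estimators are $\mathbb P_N[\omega_TY]$ and
$$\hat\theta_{DML}=\mathbb P_N\Big[\hat g_1+\sum_{\tau=1}^T\omega_\tau(\hat g_{\tau+1}-\hat g_\tau)\Big].\tag{2}$$
If $\hat\pi=\pi$, both are unbiased, with standard deviation at most $(T+1)\sqrt{V(P)/N}$. Otherwise the weights are not controlled by $V(P)$.

The next two definitions describe the protection that these estimators offer against a poor outcome fit.

**Definition 1 (Robustness).** An estimator is *$(K,M)$-robust* if
$$\mathbb E_P|\hat\theta-\theta(P)|\le K\sqrt{V(P)/N}$$
whenever $V(P)\le M$ and $\hat\pi=\pi$, whatever the outcome fits are.

IPW and DML are $(T+1,\infty)$-robust. A finite $M$ allows an estimator to give up on laws with poor overlap, as trimming does.

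**Definition 2 (Propensity Consistency).** A law is *regular* if $Y$ is bounded and $\Pi_T$ is bounded away from zero. An estimator is *propensity-consistent* if it converges in probability to $\theta(P)$ at every regular $P$, when given the true propensities and any fixed bounded outcome fits.

**Example 3 (RCL).** Let $T=1$, and let $Z_1$ take two equally likely values with $(\pi_1,Y)=(1/4,1)$ and $(1/2,0)$. Give Algorithm 1 of [1], with $(r,k)=(2,1)$, the true propensity and $\hat g_1=0$. Its moment estimate tends to $7/32$, and its two correction terms tend to $9/28$ and $\frac13\cdot\frac{11}{28}$. The estimator tends to $19/42$, whereas $\theta=1/2$. It is not propensity-consistent.

Removing the error-compounding issue would mean finding a $(K,\infty)$-robust estimator whose error is $O\big(\sqrt{V(P)}\,(\epsilon+N^{-1/2})\big)$ for arbitrary propensity fits.

## 3 The Proposed Method

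### 3.1 Construction of the CRM Estimator

We keep the idea in [1] of borrowing residuals from treated units, and change how the donor is chosen. By (1), $1/\Pi_\tau$ is the density of the law of $H_\tau$ under the plan with respect to $\mu_\tau$. Hence the two measures have the same conditional law given $\Pi_\tau$, and it suffices to match on this one number.

Append an independent uniform variable $U_\tau$ to each $Z_\tau$. Given a real score $S_\tau(H_\tau)$, order the period-$\tau$ histories by increasing $S_\tau$, breaking ties by $U_\tau$. Unless stated otherwise, $S_\tau=\hat\Pi_\tau$.

> **Algorithm 1: Chained Residual Matching**
>
> 1. Form disjoint folds $\mathscr I_0,\dots,\mathscr I_T$ of size $m=\lfloor N/(T+1)\rfloor\ge1$.
> 2. From each unit $j_0\in\mathscr I_0$, start a chain with value $\hat g_1(H_{1,j_0})$.
> 3. For $\tau=1,\dots,T$, consider the units in $\mathscr I_\tau$ with $C_\tau=1$ whose history precedes $H_{\tau,j_{\tau-1}}$. If there is none, stop the chain. Otherwise let the *donor* $j_\tau$ be the last of them, and add its residual $\hat g_{\tau+1}(H_{\tau+1,j_\tau})-\hat g_\tau(H_{\tau,j_\tau})$ to the value.
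> 4. Return the average value $\hat\theta_{CRM}$ of the $m$ chains.

The algorithm needs one sort per period. Fitted propensities equal to zero cause no difficulty.

### 3.2 The Error Bound

Write $V=V(P)<\infty$. The propensity fits enter only through the *ranking error*
$$\delta_\tau=V^{-1/2}\max_{k\le\tau}\ \inf_\beta\|1/\Pi_k-\beta\|_{k,2},$$
where $\beta$ ranges over the nonnegative nonincreasing functions of $S_k$. Taking $\beta=1/\hat\Pi_k$ shows that $\delta_\tau$ vanishes for correct fits. Taking $\beta=0$ shows that $\delta_\tau\le1$ for all fits.

**Theorem 1 (CRM Estimator).** For arbitrary scores,
$$\mathbb E|\hat\theta_{CRM}-\theta|\le30T^3\sqrt{\frac Vm}+16T^2\sum_{\tau=1}^T\delta_\tau V^{1-2^{-\tau}}\Big(\|\Delta_\tau\|_{\tau,2^\tau}+m^{-2^{-\tau}}\Big).$$

The proof is in Appendix A. As for DML, the errors of the two fits enter as a product. Here the propensity factor cannot exceed one.

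**Corollary 2.** CRM is $(60T^4,\infty)$-robust. If the outcome error is at most $\epsilon\le1$, then for arbitrary propensity fits and a constant $c_T$,
$$\mathbb E|\hat\theta_{CRM}-\theta|\le c_TV^{1-2^{-T}}(\epsilon^2+1/N)^{2^{-T}}.$$

*Proof.* We have $m\ge N/(4T)$ and $\|\Delta_\tau\|_{\tau,2^\tau}\le(\epsilon^2)^{2^{-\tau}}$. For $u\le1$, the quantity $V(u/V)^{2^{-\tau}}$ is nondecreasing in $\tau$. Apply Theorem 1 with $\delta_\tau=0$ and with $\delta_\tau\le1$. ∎

## 4 Theoretical Analysis

By Cauchy–Schwarz, treated units of total probability $u$ can represent a share of up to $\sqrt{Vu}$ of the population. Along a true trajectory this magnification is available once. An estimator that cannot tell units apart must in effect join pieces of different trajectories, and can incur it in every period. Iterating $u\mapsto\sqrt{Vu}$ gives $V^{1-2^{-T}}u^{2^{-T}}$. We now show that this loss is unavoidable.

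### 4.1 A Family of Hard Distributions

A *ladder* of depth $T$ has parameters $b>0$ and $y\in(0,1]$. Put $a_k=b\,4^{-k-1}y^{2^{k-1}}$ for $1\le k\le T+1$. Then
$$a_1=by/16,\qquad a_{k+1}=4^ka_k^2/b\le a_k/4 .\tag{3}$$

Let $Z_1$ be uniform on $(0,1)$, and let $J\subset(0,1)$ be an interval of length $a_1$. Points outside $J$ have type $0$. An *arrangement* is a step function that assigns types $1,\dots,T+1$ to the points of $J$, so that the types $\ge k$ occupy length $a_k$. The data are generated as follows.

- A unit of type $k\in\{1,\dots,T\}$ follows the plan in period $k$ with probability $2^{-k}a_{k+1}/(a_k-a_{k+1})$. All other propensities equal one.
- A unit of type $k$ that follows the plan through period $\tau$ produces the flag $F_\tau=\mathbf 1\{k>\tau\}$. For $\tau<T$ we set $Z_{\tau+1}=F_\tau$. The law of $Y$ depends only on $F_T$ and is specified later.
- After a unit leaves the plan, its remaining variables are fixed constants.

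Each arrangement defines a law $P$. We also define the *pooled law* $R$. Under $R$, a unit in $J$ draws its type at random in the same proportions, and the type is not recorded. As an observed law, $R$ has its own propensities and its own value $\theta(R)$. Its propensities take finitely many positive values.

**Lemma 3.**

1. Under any arrangement, types $1,\dots,T$ contribute at most $b$ to $\mathbb E^*[1/\Pi_T]$. Hence $V(P)\le1+b$.
2. Under $R$, $\mathbb E^*F_\tau=a_1q_\tau$, where $q_\tau=\prod_{k\le\tau}(1+2^{-k})^{-1}\ge1/e$.
3. $V(R)\le1+2a_1^2/a_{T+1}$.

*Proof.* By (3), type $k$ contributes $2^k(a_k-a_{k+1})^2/a_{k+1}\le2^{-k}b$. This proves part 1.

Consider the units in $J$ with $C_k=1$ whose earlier flags all equal one. Types above $k$ have mass $a_{k+1}$ among them, and type $k$ has mass $2^{-k}a_{k+1}$. Under $R$, the next flag therefore equals one with probability $(1+2^{-k})^{-1}$. After a zero flag, all later flags are zero. This proves part 2.

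By (1), each flag path contributes to $V(R)$ the square of its probability under the plan, divided by its observed probability with $C_T=1$. The path in $J$ whose first zero is $F_k$ contributes at most
$$\frac{(2^{-k}a_1)^2}{2^{-k}a_{k+1}}\le\frac{2^{-k}a_1^2}{a_{T+1}}.$$
The path of all ones contributes at most $a_1^2/a_{T+1}$, and the complement of $J$ at most one. ∎

Under an arrangement, $\mathbb E^*F_T=a_{T+1}$, which is of order $y^{2^T}$. Under the pooled law it is of order $y$. The next lemma, which is the device of [13], shows that the data cannot distinguish the two.

**Lemma 4.** For every $N$ and every bounded statistic $\ell$,
$$\sup_{\text{arrangements}}\mathbb E_P\ell\ge\mathbb E_R\ell .$$
This also holds for any common specification of $P$ and $R$ outside $J$.

*Proof.* Cut $J$ into $L$ equal cells. Lay out the types in each cell in the required proportions, and rotate each cell by an independent uniform shift. Points in different cells then have independent types with the pooled proportions. The law of the sample, averaged over the shifts, thus agrees with $R^N$ on the event that no two units share a cell. This event has probability at least $1-N^2/L$. Let $L\to\infty$. ∎

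Propensities equal to one only simplify the formulas. Multiplying every period-$\tau$ propensity by $2^{-2^{-\tau}}$ makes them all smaller than one and at most doubles $V$.

### 4.2 Optimality Results

Let $\mathcal G(\bar V,\epsilon)$ be the set of triples $(P,\hat g,\hat\pi)$ with $V(P)\le\bar V$, outcome error at most $\epsilon$, and arbitrary $\hat\pi$.

**Theorem 5 (Exact Price of Double Robustness).** Let $\bar V\in[2,\infty)$, $M\in[\bar V,\infty]$, $\epsilon\in[0,1]$, $K\ge60T^4$ and $N\ge N_0(K,T)$. Put $u=\epsilon^2+1/N$. Then
$$\inf_{\hat\theta\ (K,M)\text{-robust}}\ \sup_{\mathcal G(\bar V,\epsilon)}\mathbb E|\hat\theta-\theta|\ \asymp\ \Phi(u):=\min\Big\{\sqrt{Mu},\ \ \bar V^{1-2^{-T}}u^{2^{-T}},\ \ 1\Big\},$$
where the constants depend only on $K$ and $T$. The lower bound holds for binary outcomes.

The proof is in Appendix B. DML with capped weights attains the first term, and CRM attains the second. Three consequences follow.

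- For $T=1$ the first term is never smaller than the second. Robustness at every level of overlap costs nothing extra, and the goal of [1] is attainable.
- For $T\ge2$, finite $M$ and small $u$, the error is of order $\sqrt{Mu}$. It is governed by the worst overlap that the estimator promises to handle, even when the true overlap is much better.
- For $M=\infty$, the error is of order $N^{-1/2^T}$ even when the outcome fits are exactly correct and $V(P)\le2$. On the same laws, DR has error at most $N^{-1/2}$.

The constant in the last statement decreases quickly with $K$. The compounding of a nonzero outcome error does not depend on $K$, or on Definition 1 at all.

**Theorem 6.** Let $\bar V\ge2$ and $0<\epsilon^2\le u_T:=2^{-10}16^{-T}$. Every propensity-consistent estimator satisfies
$$\liminf_{N\to\infty}\ \sup_{\mathcal G(\bar V,\epsilon)}\mathbb E|\hat\theta-\theta|\ge\frac1{544}\min\Big\{\bar V^{1-2^{-T}}\epsilon^{2^{1-T}},1\Big\}.$$

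The proof is also in Appendix B. The theorem covers calibrated, targeted and matching estimators, and trimming with a vanishing threshold, provided they are propensity-consistent.

### 4.3 Consistency Results

We now allow unbounded outcomes and outcome fits. Compounding can then destroy consistency at a single fixed law. Let $\mathcal M_p$ be the set of laws with $V(P)<\infty$ and $\mathbb E^*|Y|^p<\infty$.

**Theorem 7 (Finite Horizon).** Let $T\ge2$ and $p\ge1$. An estimator that is consistent at every law in $\mathcal M_p$ exists if and only if $p\ge2^T$.

More strongly, let $p<2^T$, and take any propensity-consistent estimator. Then there are a law with $V(P)\le2$ and $\mathbb E^*|Y|^p\le1$, and a sequence of fits with $\max_\tau\mathbb E^*|\Delta_\tau|^p\to0$, for which the estimator tends to $+\infty$ in probability along a subsequence.

The proof is in Appendix C. DR is consistent for this sequence of fits, and IPW is consistent with the true propensities. Thus each half of double robustness is attainable on $\mathcal M_p$, but no estimator has both. For $p\ge2$, IPW with the true weights even has finite variance at the constructed law.

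The random picking in [1] presupposes that residuals are independent of the history. Under this additional assumption, at least $2^{T-1}$ moments are still needed. To see this, run the proof with depth $T-1$ and record the outcome as $Z_T$, so that the residual $Y-g_T$ always vanishes.

Finally, let the process continue indefinitely, with an outcome $Y_\tau$ recorded as a coordinate of $Z_{\tau+1}$. For $0<\gamma<1$, the target is the discounted value $\sum_{\tau\ge1}\gamma^\tau\mathbb E^*Y_\tau$, such as a customer's lifetime spending. Let $\mathcal M_{\rm disc}$ be the set of laws for which some $c\ge1$ satisfies
$$V_\tau\le c^\tau\quad\text{and}\quad\mathbb E^*\exp(Y_\tau^2/c)\le2\qquad\text{for all }\tau .$$

**Theorem 8 (Infinite Horizon).** An estimator of the discounted value that is consistent at every law in $\mathcal M_{\rm disc}$ exists if and only if $\gamma<1/\sqrt2$. The same threshold holds on the subclass where $\sup_\tau V_\tau<\infty$.

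The proof is in Appendix D.

## 5 Numerical Illustration

The following values are computed in closed form. Take a ladder with $b=1$ and $y=1/2$, so that $V(P)\le2$. Let $Y=1$ if $F_T=1$, and let $Y$ be a fair coin otherwise. Use $\hat g_\tau\equiv1/2$ and the propensities of $R$ as fits.

The outcome error is $\epsilon=\sqrt{a_{T+1}}/2$. By Lemma 4, every propensity-consistent estimator has asymptotic worst-case error at least $\theta(R)-\theta(P)=(a_1q_T-a_{T+1})/2$.

| $T$ | Outcome error $\epsilon$ | Unavoidable error | Ratio |
|---|---|---|---|
| 1 | $3.1\times10^{-2}$ | $8.5\times10^{-3}$ | $0.27$ |
| 2 | $7.8\times10^{-3}$ | $8.2\times10^{-3}$ | $1.05$ |
| 3 | $9.8\times10^{-4}$ | $7.4\times10^{-3}$ | $7.6$ |
| 4 | $3.1\times10^{-5}$ | $7.0\times10^{-3}$ | $228$ |
| 5 | $6.0\times10^{-8}$ | $6.8\times10^{-3}$ | $1.1\times10^{5}$ |

The outcome error falls by more than five orders of magnitude, while the unavoidable error hardly changes.

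## 6 Conclusions

Double robustness can be separated from error compounding for one treatment decision, but not for two or more. The optimal exponent halves with each period. CRM attains it without inverse propensities, tuning, or knowledge of the overlap. The same halving gives the thresholds $2^T$ and $1/\sqrt2$ for consistency.

The lower bounds use rough nuisance functions, as is appropriate when the fits are black boxes. They do not apply under known smoothness. Theorems 7 and 8 concern models in which moments are assumed finite, with no numerical bound fixed in advance. We do not claim that CRM is efficient when both fits are accurate. It remains open how much smoothness is needed to stop the compounding.

## Appendix A: Proof of Theorem 1

Put $r_\tau=1/(1-2^{-\tau})\in(1,2]$, the exponent conjugate to $2^\tau$.

### A.1 One matching step

Fix $\tau$. The *rank* $x(h)$ of a history $h$ is the $\mu_\tau$-measure of the set of histories preceding it. Because of the tie-breaker, $x$ maps $\mu_\tau$ to Lebesgue measure on $[0,P(C_\tau=1)]$.

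A unit at $h'$ is the donor for $h$ exactly when $h'$ precedes $h$ and no other eligible unit lies between them. The donor's history therefore has $\mu_\tau$-density $\kappa(x(h)-x(h'))$, where
$$\kappa(s)=m(1-s)^{m-1}\mathbf 1\{0<s<1\}.$$
There is no donor with probability $(1-x(h))^m$. Define
$$A_\tau w(h')=\int w(h)\,\kappa(x(h)-x(h'))\,\mu_\tau(dh).$$

**Lemma 9.**

1. $A_\tau$ is a contraction on $L^r(\mu_\tau)$ for every $r\ge1$.
2. If $\beta\ge0$ is a nonincreasing function of $S_\tau$, then $\|\beta-A_\tau\beta\|_{\tau,1}\le\|\beta\|_{\tau,2}/\sqrt m$.
3. If $\tau<T$ and $v$ is a function of $H_\tau$, then $\|v/\pi_{\tau+1}\|_{\tau+1,1}=\|v\|_{\tau,1}$ and
$$\|v/\pi_{\tau+1}\|_{\tau+1,r_{\tau+1}}\le V_{\tau+1}^{2^{-\tau-1}}\|v\|_{\tau,r_\tau}.$$

*Proof.* The kernel integrates to at most one in each variable. Jensen's inequality gives part 1.

In part 2, $A_\tau\beta(h')$ involves only histories after $h'$, so $A_\tau\beta\le\beta$. Hence the norm equals $\int\beta\,(1-x)^m d\mu_\tau$. Apply Cauchy–Schwarz.

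For part 3, use $\int(f/\pi_{\tau+1})\,d\mu_{\tau+1}=\mathbb E[C_\tau f]$ for functions $f$ of $H_{\tau+1}$. This gives the $L^1$ identity. Since $\pi_{\tau+1}\ge\Pi_{\tau+1}$, it also gives
$$\mathbb E[C_\tau|f|^{2^\tau}]\le V_{\tau+1}^{1/2}\|f\|_{\tau+1,2^{\tau+1}}^{2^\tau}$$
by Cauchy–Schwarz. Hölder's inequality then yields
$$\Big|\int\frac{vf}{\pi_{\tau+1}}\,d\mu_{\tau+1}\Big|=|\mathbb E[C_\tau vf]|\le\|v\|_{\tau,r_\tau}V_{\tau+1}^{2^{-\tau-1}}\|f\|_{\tau+1,2^{\tau+1}}.$$
Take the supremum over $f$ of norm one. ∎

**Lemma 10.** Let $G$ be a fixed function of a unit's record, with $|G|\le\bar G$. Put
$$X=\int G(\text{donor for }h)\,w(h)\,\mu_\tau(dh),$$
with integrand zero when there is no donor. For $1\le r\le2$,
$$\mathbb E|X-\mathbb EX|\le8\bar G\,m^{-(1-1/r)}\|w\|_{\tau,r}.$$

*Proof.* Let $I_j$ be the set of histories whose donor is unit $j$, and let $X^{-j}$ be $X$ computed without that unit. Then $|X-X^{-j}|\le2\bar G\int_{I_j}|w|\,d\mu_\tau$.

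Reveal the $m$ units one at a time, and let $\xi_j$ be the martingale differences of $X$. Since $X^{-j}$ does not depend on unit $j$, we have $\mathbb E|\xi_j|^r\le2^r\mathbb E|X-X^{-j}|^r$. The von Bahr–Esseen inequality [21] states that martingale differences satisfy $\mathbb E|\sum\xi_j|^r\le2\sum\mathbb E|\xi_j|^r$ for $1\le r\le2$. With Hölder's inequality, this gives
$$\mathbb E|X-\mathbb EX|^r\le2(4\bar G)^r\,\mathbb E\sum_j\mu_\tau(I_j)^{r-1}\int_{I_j}|w|^rd\mu_\tau .$$

Each $I_j$ is an interval of ranks. For fixed $h$, the interval containing $h$ extends more than $s$ to a given side with probability at most $(1-s)^m$. Its expected length is thus at most $2/m$. By Fubini and Jensen, the right-hand side is at most $2(4\bar G)^r(2/m)^{r-1}\|w\|_{\tau,r}^r$. Take $r$-th roots. ∎

### A.2 The law of a chain

Let $w_\tau$ and $v_\tau$ be the $\mu_\tau$-densities of $H_{\tau,j_{\tau-1}}$ and $H_{\tau,j_\tau}$, on the events that these units exist. The donor is selected from an independent fold using only the variables $(H_\tau,C_\tau)$. Its next covariate therefore has the true conditional law, and
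$$w_1=1/\pi_1,\qquad v_\tau=A_\tau w_\tau,\qquad w_{\tau+1}=v_\tau/\pi_{\tau+1}.\tag{4}$$

We claim that both $w_\tau$ and $v_\tau$ can be written as
$$1/\Pi_\tau+f+e,\qquad\|f\|_{\tau,1}\le2\tau\sqrt{V/m},\qquad\|e\|_{\tau,r_\tau}\le2\tau\delta_\tau V^{1-2^{-\tau}}.\tag{5}$$

We may suppose that the infima defining $\delta_\tau$ are attained, since otherwise we can use near-minimizers and pass to the limit in the final bound. Let $\beta$ be a minimizer in period $\tau$. Then $\|1/\Pi_\tau-\beta\|_{\tau,2}\le\delta_\tau\sqrt V$ and $\|\beta\|_{\tau,2}\le2\sqrt V$.

Suppose that $w_\tau$ satisfies (5) with the leading factors $2\tau$ replaced by $2(\tau-1)$. This holds for $\tau=1$. Then
$$v_\tau=\frac1{\Pi_\tau}+\big[A_\tau f-(\beta-A_\tau\beta)\big]+\Big[A_\tau e+(A_\tau-I)\Big(\frac1{\Pi_\tau}-\beta\Big)\Big].$$
Since $\mu_\tau$ has mass at most one, $\|\cdot\|_{\tau,r_\tau}\le\|\cdot\|_{\tau,2}$. Also $\sqrt V\le V^{1-2^{-\tau}}$. Parts 1 and 2 of Lemma 9 thus give (5) for $v_\tau$. Part 3 and $\delta_\tau\le\delta_{\tau+1}$ give the induction hypothesis for $w_{\tau+1}$.

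### A.3 Bias and fluctuation

By (4) and the recursion for $g_\tau$,
$$\mathbb E\hat\theta_{CRM}-\theta=\mathbb E\Delta_1+\sum_{\tau=1}^T\mathbb E[C_\tau v_\tau(\Delta_{\tau+1}-\Delta_\tau)]=\sum_{\tau=1}^T\int(w_\tau-v_\tau)\Delta_\tau\,d\mu_\tau .$$
By (5), Hölder's inequality and $|\Delta_\tau|\le1$, its absolute value is at most
$$\sum_{\tau=1}^T4\tau\Big(\sqrt{V/m}+\delta_\tau V^{1-2^{-\tau}}\|\Delta_\tau\|_{\tau,2^\tau}\Big).\tag{6}$$

Let $\mathcal F_\tau$ be generated by folds $\tau,\dots,T$, with $\mathcal F_{T+1}$ trivial. Then $\hat\theta_{CRM}-\mathbb E\hat\theta_{CRM}$ is the sum over $0\le\tau\le T$ of
$$\mathbb E[\hat\theta_{CRM}\mid\mathcal F_\tau]-\mathbb E[\hat\theta_{CRM}\mid\mathcal F_{\tau+1}].$$
Given $\mathcal F_1$, the chain values are i.i.d. and bounded by $T+1$. The term $\tau=0$ thus has mean absolute value at most $(T+1)/\sqrt m$.

For $\tau\ge1$, the part of a chain before its $\tau$-th match is independent of $\mathcal F_\tau$. Hence $\mathbb E[\hat\theta_{CRM}\mid\mathcal F_\tau]$ is a constant plus the variable $X$ of Lemma 10 with $w=w_\tau$. Here $G$ is the sum of the residuals collected from the donor onward. Given $\mathcal F_{\tau+1}$, it is a fixed function bounded by $T$.

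Apply Lemma 10 to the three parts of (5), with $r=2$, $1$ and $r_\tau$. We obtain
$$\mathbb E|\hat\theta_{CRM}-\mathbb E\hat\theta_{CRM}|\le\frac{T+1}{\sqrt m}+8T\sum_{\tau=1}^T\Big((1+2\tau)\sqrt{V/m}+2\tau\delta_\tau V^{1-2^{-\tau}}m^{-2^{-\tau}}\Big).\tag{7}$$
Add (6) and (7). The coefficient of $\sqrt{V/m}$ is at most $8T^3+18T^2+3T+1\le30T^3$, and the other coefficients are at most $16T^2$. ∎

## Appendix B: Proofs of Theorems 5 and 6

### B.1 Upper bound

Corollary 2 gives the second term of $\Phi$, and projection onto $[0,1]$ gives the third.

For the first term, let $M<\infty$. In (2), replace $\omega_\tau$ by $\tilde\omega_\tau=\min(\omega_\tau,L_\tau)$, where $L_\tau\in[1,\infty]$ is the largest level with $\mathbb P_N\tilde\omega_\tau^2\le M$. The error of this estimator is
$$(\mathbb P_Ng_1-\theta)+\mathbb P_N\Delta_1+\sum_\tau\mathbb P_N[\tilde\omega_\tau(g_{\tau+1}-g_\tau)]+\sum_\tau\mathbb P_N[\tilde\omega_\tau(\Delta_{\tau+1}-\Delta_\tau)].$$
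Given all the variables $(H_\tau,C_\tau)$, the $\tau$-th term of the first sum is centered and has variance at most $M/N$. Each term of the second sum has mean absolute value at most $2\sqrt M\epsilon$, by Cauchy–Schwarz and (1). The expected error is therefore at most $(2T+1)\sqrt M(\epsilon+N^{-1/2})$.

It remains to check robustness. Suppose $\hat\pi=\pi$ and $V(P)\le M$. Capping changes (2) by at most $\sum_\tau\mathbb P_N(\omega_\tau-L_\tau)_+$.

Fix $\tau$ and drop the index. If $L<\infty$, then $\mathbb P_N\tilde\omega^2=M$. Consider
$$\phi_L(\omega)=\omega\min(\omega/L,1)=\frac1L\int_0^L\omega\mathbf 1\{\omega>t\}\,dt .$$
It satisfies $\mathbb P_N\phi_L=M/L+\mathbb P_N(\omega-L)_+$, while its population mean is at most $V(P)/L\le M/L$. Hence
$$\mathbb P_N(\omega-L)_+\le\sup_t\big|(\mathbb P_N-P)\,\omega\mathbf 1\{\omega>t\}\big| .$$
Symmetrize, sort the weights, and apply Doob's $L^2$ inequality. The right-hand side then has mean at most $4\sqrt{V(P)/N}$. With Example 2, the capped estimator is $(5T+1,M)$-robust.

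### B.2 Lower bound

**Choice of the ladder.** Let $0<u\le u_T$. For $b\in[4^{T+2}u,\bar V/2]$, put $y=(4^{T+2}u/b)^{2^{-T}}\le1$, so that $a_{T+1}=u$. The length $a_1$ is continuous in $b$.

At the left endpoint, $a_1=4^Tu\le\sqrt u/32\le\Phi(u)/32$. At the right endpoint, $a_1\ge\bar V^{1-2^{-T}}u^{2^{-T}}/32\ge\Phi(u)/32$. Choose $b$ with $a_1=\Phi(u)/32$. Lemma 3 gives
$$V(P)\le\bar V,\qquad V(R)\le1+M/512\le M,\qquad V(R)\le1026\,a_1^2/u .$$

Use the outcome and the fits of Section 5. These fits do not depend on the arrangement. Under every arrangement the outcome error is $\sqrt u/2$, the value $\theta(P)$ equals $\theta_0:=(1+u)/2$, and
$$\theta(R)-\theta_0\ge\frac{a_1}2\Big(\frac1e-\frac14\Big)\ge\lambda:=\frac{a_1}{17}=\frac{\Phi(u)}{544}.$$
Define the bounded statistic $\ell=\min\{(\hat\theta-\theta_0)_+,\lambda\}$. It is at most $|\hat\theta-\theta_0|$, and also at most $|\hat\theta-1/2|$.

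**Proof of Theorem 6.** Take $M=\infty$ and $u=\epsilon^2$. The law $R$ is fixed and regular, and the propensity fits are correct for it. Hence $\mathbb E_R\ell\to\lambda$. Apply Lemma 4. ∎

**Proof of the lower bound in Theorem 5.** Put $K'=(1122K)^2$ and $N_0=K'/u_T$. If $u\ge K'/N$, robustness at $R$ gives
$$\mathbb E_R|\hat\theta-\theta(R)|\le33Ka_1/\sqrt{Nu}\le\lambda/2,\qquad\text{so}\qquad\mathbb E_R\ell\ge\lambda/2.\tag{8}$$

Suppose first that $\epsilon^2\ge K'/N$. Take $u=\min(\epsilon^2,u_T)$. By (8) and Lemma 4, the worst-case error is at least $\Phi(u)/1088$.

Suppose next that $\epsilon^2<K'/N$. Take $u=K'/N$. Let $P^0$ and $R^0$ be obtained from $P$ and $R$ by making $Y$ a fair coin also when $F_T=1$. Under $P^0$ the outcome fits are exact and $\theta=1/2$.

We use a constrained-risk argument in the manner of [22]. If types were recorded, the likelihood ratio of $R$ to $R^0$ would have second moment $1+u$. Hiding the types cannot increase it. By (8) and Cauchy–Schwarz,
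$$\lambda^2/4\le(\mathbb E_R\ell)^2\le(1+u)^N\mathbb E_{R^0}\ell^2\le e^{K'}\lambda\,\mathbb E_{R^0}\ell .$$
By Lemma 4, the worst-case error over the laws $P^0$ is at least $e^{-K'}\lambda/4$.

In both cases, $\epsilon^2+1/N$ is at most the chosen $u$ times a constant depending on $T$. Since $\Phi$ is nondecreasing and $\Phi(cu)\le c\,\Phi(u)$ for $c\ge1$, the theorem follows. ∎

## Appendix C: Proof of Theorem 7

**Sufficiency.** Run Algorithm 1 with $\hat g_1=\dots=\hat g_T=0$. Let $S_\tau$ be a fixed Borel injection of the history into $[0,1]$. The estimator is then linear in the outcome; denote it by $\hat\theta[Y]$.

By (4) and Lemma 9, $\|v_T\|_{T,r_T}\le\prod_\tau V_\tau^{2^{-\tau}}$. Hölder's inequality gives
$$\mathbb E|\hat\theta[Y]|\le\mathbb E[C_Tv_T|Y|]\le\Big(\prod_{\tau=1}^TV_\tau^{2^{-\tau}}\Big)\big(\mathbb E^*|Y|^{2^T}\big)^{2^{-T}}.\tag{9}$$

By injectivity, $1/\Pi_\tau$ is a measurable function of $S_\tau$, and hence almost everywhere a function of the rank. On such functions $A_\tau$ acts as convolution with an approximate identity. Thus $\|A_\tau(1/\Pi_\tau)-1/\Pi_\tau\|_{\tau,1}\to0$.

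Induction using (4) and the $L^1$ statements of Lemma 9 now gives $\|v_T-1/\Pi_T\|_{T,1}\to0$. Together with (7), this shows that $\mathbb E|\hat\theta[Y]-\theta|\to0$ for $Y\in[0,1]$. By linearity, the same holds for every bounded $Y$.

For $p\ge2^T$, split $Y$ into $Y\mathbf 1\{|Y|\le L\}$ and a remainder. Apply (9) to the remainder. Let $N\to\infty$ and then $L\to\infty$.

**Necessity.** It suffices to prove the stronger statement. Indeed, an estimator that is consistent on $\mathcal M_p$ and ignores the fits is propensity-consistent.

Let $P_0$ be the law in which every point has type $0$ and $Y=0$, and start the sequence of sample sizes at $n_0=1$. Given $P_{j-1}$ and $n_{j-1}$, place a ladder with $b_j=2^{-j}/n_{j-1}$ on an unused interval $J_j$. There is room, because $|J_j|\le b_j/16$. On this ladder set
$$Y=tF_T,\qquad t=y^{-2^T/p}.$$
Every arrangement contributes $a_{T+1}t^p\le b_j$ to $\mathbb E^*|Y|^p$.

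Let $R_j$ equal $P_{j-1}$ outside $J_j$ and the pooled ladder on $J_j$. By Lemma 3,
$$\theta(R_j)\ge\frac{ta_1}e=\frac{b_j}{16e}\,y^{1-2^T/p}.$$
Since $p<2^T$, we can choose $y$ so small that $\theta(R_j)>j+1$.

Supply the propensities of $R_j$ and the outcome regressions of $P_{j-1}$ as fits. The latter are bounded functions of $Z_1$. The law $R_j$ is regular, so some $n_j>n_{j-1}$ satisfies
$$R_j^{n_j}(\hat\theta>j)>1-2^{-j}.$$
By Lemma 4, the same inequality holds for some arrangement on $J_j$. Call the resulting law $P_j$. Use these fits for all $N\in(n_{j-1},n_j]$.

Let $P$ contain all the arranged ladders. Then $V(P)\le1+\sum_jb_j\le2$ and $\mathbb E^*|Y|^p\le1$. The fits of stage $j$ satisfy $\mathbb E^*|\Delta_\tau|^p\le\sum_{l\ge j}b_l\to0$.

The laws $P$ and $P_j$ differ only on $\bigcup_{l>j}J_l$, which has length at most $2^{-j}/n_j$. Therefore
$$P^{n_j}(\hat\theta>j)\ge1-2^{1-j}.$$
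Finally, $Y\ne0$ only where $\Pi_T=1$. For $p\ge2$, the IPW summand with the true weights thus has finite variance. ∎

## Appendix D: Proof of Theorem 8

**Sufficiency.** Let $\hat\theta_\tau$ be the estimator of Appendix C with horizon $\tau$ and outcome $Y_\tau$. Estimate the discounted value by $\sum_{\tau<N}\gamma^\tau\hat\theta_\tau$.

The sub-Gaussian condition gives $\mathbb E^*|Y_\tau|^{2k}\le2\,k!\,c^k\le(2kc)^k$. Also $\prod_{k\le\tau}V_k^{2^{-k}}\le c^2$. By (9),
$$\mathbb E|\hat\theta_\tau|\le c^{5/2}\,2^{\tau/2}\qquad\text{for all }N>\tau.$$
For each fixed $\tau$, Appendix C gives $\mathbb E|\hat\theta_\tau-\mathbb E^*Y_\tau|\to0$. If $\sqrt2\gamma<1$, dominated convergence in $\tau$ proves consistency.

**Necessity.** Let $\sqrt2\gamma\ge1$. Suppose an estimator is consistent on the subclass with $\sup_\tau V_\tau<\infty$.

Repeat the construction of Appendix C, now with $y=1/e$ and a depth $T_j$ chosen at stage $j$. On the $j$-th ladder set $Z_{\tau+1}=Y_\tau=2^{\tau/2}F_\tau$ for $\tau\le T_j$. In later periods, outcomes and covariates are zero and propensities are one. Each $R_j$ has uniformly bounded outcomes and weights, so it belongs to the subclass.

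By Lemma 3, the discounted value of $R_j$ is at least
$$\frac{a_1}e\sum_{\tau\le T_j}(\sqrt2\gamma)^\tau\ge\frac{b_jT_j}{16e^2}.$$
This exceeds $j+1$ for large $T_j$. As before, we obtain one law $P$ with $P^{n_j}(\hat\theta>j)\ge1-2^{1-j}$ for all $j$.

This law has $V_\tau\le2$ for every $\tau$. The $j$-th ladder contributes at most $a_{\tau+1}e^{2^\tau}\le b_j$ to $\mathbb E^*\exp(Y_\tau^2)-1$, so $\mathbb E^*\exp(Y_\tau^2)\le2$. Hence $P$ belongs to the subclass and has a finite discounted value. The estimator is inconsistent at $P$, a contradiction. ∎

## References

[1] Y. Huang, C. H. Leung, Q. Wu, and X. Yan, "Robust orthogonal machine learning of treatment effects," arXiv:2103.11869.

[2] J. M. Robins, "A new approach to causal inference in mortality studies with a sustained exposure period," *Mathematical Modelling*, vol. 7, 1986.

[3] H. Bang and J. M. Robins, "Doubly robust estimation in missing data and causal inference models," *Biometrics*, vol. 61, 2005.

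[4] V. Chernozhukov et al., "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, vol. 21, 2018.

[5] A. Luedtke, O. Sofrygin, M. van der Laan, and M. Carone, "Sequential double robustness in right-censored longitudinal models," arXiv:1705.02459.

[6] A. Rotnitzky, J. Robins, and L. Babino, "On the multiply robust estimation of the mean of the g-functional," arXiv:1705.08582.

[7] J. Kang and J. Schafer, "Demystifying double robustness," *Statistical Science*, vol. 22, 2007.

[8] A. Abadie and G. Imbens, "Matching on the estimated propensity score," *Econometrica*, vol. 84, 2016.

[9] L. van der Laan, Z. Lin, M. Carone, and A. Luedtke, "Stabilized inverse probability weighting via isotonic calibration," arXiv:2411.06342.

[10] S. Balakrishnan, E. Kennedy, and L. Wasserman, "The fundamental limits of structure-agnostic functional estimation," arXiv:2305.04116.

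[11] J. Jin and V. Syrgkanis, "Sharp structure-agnostic lower bounds for general linear functional estimation," arXiv:2512.17341.

[12] N. Jiang and L. Li, "Doubly robust off-policy value evaluation for reinforcement learning," *ICML*, 2016.

[13] J. M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, vol. 16, 1997.

[14] P. M. Aronow, J. M. Robins, T. Saarinen, F. Sävje, and J. Sekhon, "Nonparametric identification is not enough, but randomized controlled trials are," arXiv:2108.11342.

[15] Y. Ritov and P. Bickel, "Achieving information bounds in non and semiparametric models," *Annals of Statistics*, vol. 18, 1990.

[16] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei, "Offline reinforcement learning: Role of state aggregation and trajectory data," *COLT*, 2024.

[17] M. Lechner, "Sequential matching estimation of dynamic causal models," IZA Discussion Paper 1042, 2004.

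[18] A. Abadie and G. Imbens, "Bias-corrected matching estimators for average treatment effects," *Journal of Business & Economic Statistics*, vol. 29, 2011.

[19] C. J. Stone, "Consistent nonparametric regression," *Annals of Statistics*, vol. 5, 1977.

[20] J. Sharpnack, "Weak consistency of the 1-nearest neighbor measure with applications to missing data," arXiv:1902.02408.

[21] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Annals of Mathematical Statistics*, vol. 36, 1965.

[22] L. Brown and M. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, 1996.
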